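# Muon Beyond the Smoothness Constant: Stepsizes That Remove One-Sided Curvature from Nonconvex Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon moves a weight matrix along the orthogonal factor of its momentum. Its known nonconvex guarantees, for constant and adaptive learning rates alike, require a number of iterations that grows at least linearly with the smoothness constant $L$. We show that scalar learning rates suffice to replace $L$ by a constant $L_0$ that can be arbitrarily smaller. Here $L_0$ is the smoothness that remains after subtracting from the loss the best quadratic of the form $\frac12\operatorname{Tr}(\Theta H\Theta^T)$ with $H\succeq0$. The schedule, TwinGO, draws log-uniform stepsizes and uses each of them twice. It neither receives nor estimates $H$. For $m\times n$ matrices with $m\ge n$, initial gap $\Delta$ and gradient variance $\sigma^2$, it reaches expected gradient nuclear norm $\varepsilon$ with $\widetilde{\mathcal O}\big((1+L_0\Delta/\varepsilon^2)(1+n\sigma^2/\varepsilon^2)\big)$ stochastic gradients, where $L$ enters only through logarithms. The same replacement holds for convex losses. We also prove that no learning-rate rule extends the result to two-sided Kronecker curvature, or to losses that are close to squared error only in a relative sense.

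## 1 Introduction

The Muon optimizer [1] treats the weights of a layer as a matrix and gives every singular direction of its update the same length. The learning rate alone therefore decides how far the weights move. Zhang, Liu and Schaeffer [2] asked how this length should be chosen, and proposed an AdaGrad-type rule called AdaGO. We study how much can be gained from the choice.

Let $m\ge n$, transposing if necessary. For $M\in\mathbb R^{m\times n}$ write $|M|=(M^TM)^{1/2}$, and let $\operatorname{Orth}(M)$ be a matrix $O$ with
$$O^TO=I_n,\qquad M=O|M|.$$
When $M$ is rank deficient, any fixed measurable choice is allowed. We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms.

> **Algorithm 1: Muon**
>
> **Require:** learning rates $\eta_t\ge0$, momentum $\mu\in[0,1)$, initial point $\Theta_0$, and $M_0=0$.
>
> For $t=1,\dots,T$:
> 1. Sample a stochastic gradient $G_t$ of the loss $\mathcal L$ at $\Theta_{t-1}$.
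> 2. $M_t\gets\mu M_{t-1}+(1-\mu)G_t$.
> 3. $\Theta_t\gets\Theta_{t-1}-\eta_t\operatorname{Orth}(M_t)$.

Analyses of Algorithm 1 usually start from a one-step inequality. With exact gradients and $\mu=0$, it reads
$$\mathcal L(\Theta_t)\le\mathcal L(\Theta_{t-1})-\eta_t\|G_t\|_*+\tfrac L2\eta_t^2. \tag{1}$$
This suggests steps of length $\varepsilon/L$ and leads to $L\Delta/\varepsilon^2$ iterations. The bound cannot be improved over all $L$-smooth losses, but it is indifferent to why $L$ is large. Consider
$$\mathcal L(\Theta)=\mathcal L_{\rm task}(\Theta)+\tfrac\lambda2\|\Theta X-Y\|_F^2, \tag{2}$$
where $\mathcal L_{\rm task}$ is an arbitrary smooth nonconvex loss. The second term fits or preserves the outputs of a linear layer on data $X$. It adds $\lambda\|X\|_F^2$ to $L$, so (1) forces short steps in every direction, including those that the data do not constrain. A proximal method avoids this cost, but it must be given the decomposition (2) and must solve linear systems involving $XX^T$.

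We prove that Muon avoids the cost using only gradients of the whole loss and a scalar schedule drawn before training starts. This holds up to logarithmic factors, from every initial point, and with stochastic gradients.

### 1.1 Related work

Nonconvex guarantees for Muon appear in [3, 4, 5, 6]. AdaGO [2] attains the rates $(\Delta+L)/\sqrt T$ with exact gradients and $(\Delta+L+\sigma\sqrt n)/T^{1/4}$ with noise. Later adaptive rules address the noise level [7] and the distance scale [8]. Matching worst-case bounds are proved in [9, 10], and a separation from SGD in [11]. All these upper bounds grow polynomially with $\lambda$ on (2). So does the refinement in [4] based on curvature along the updates, because the quadratic term has the same curvature along every orthogonal direction.

The closest evidence that Muon can ignore conditioning is due to Ma, Huang, Chi and Chen [12]. They obtain condition-number-free rates for matrix factorization and for a linear transformer, using initializations under which the dynamics reduce to scalar recursions. Davis and Drusvyatskiy [13] and Su [14] explain the benefit of orthogonalization through a single step. Gonon, Muşat and Boumal [15] show that single-step comparisons can misjudge whole trajectories even on quadratics, and they describe the two-cycles caused by constant stepsizes. Our results concern whole trajectories on general nonconvex losses, where no scalar reduction is available.

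Several ingredients have precedents elsewhere. Random stepsizes accelerate gradient descent on separable convex functions [16], and interleaved long and short steps exploit separated curvature scales [17]. Gradient sliding [18] saves evaluations of one summand when the summands have separate oracles. Comparing states two steps apart is classical for threshold dynamics [19]. Lemma B.2 is a form of spectral averaging [20], and our integration along a matrix pencil was suggested by the identities of Frenkel [21] and of Cheng and Liu [22].

### 1.2 Contributions and organization

Our main result, Theorem 3.4, replaces $L$ by the residual constant $L_0$ in the nonconvex rate of Muon. It uses the smoothness and noise assumptions of [2] and measures gradients in the same nuclear norm. It is never worse than the standard bound by more than logarithmic factors, and it is better by an unbounded factor on (2). The main new tool is a norm on gradients that decreases in expectation when the loss stalls.

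Section 2 describes the schedule and Section 3 states its guarantees. Section 4 gives lower bounds that hold for all learning-rate rules, and Section 5 discusses limitations. Appendix A works through a scalar example. Appendices B–E contain the proofs.

## 2 TwinGO: A New Stepsize Schedule

TwinGO chooses the learning rates in Algorithm 1 and changes nothing else.

> **Algorithm 2: TwinGO**
>
> **Require:** largest stepsize $\eta>0$, logarithmic range $\Lambda>0$, momentum $\mu\in[0,1)$, integer waiting time $w\ge1$, even number of pairs $K$.
>
> 1. Draw independent $u_0,\dots,u_{K-1}$ uniformly from $[0,\Lambda]$, and set $\alpha_k=\eta e^{-u_k}$.
> 2. Set $\eta_t=\alpha_k$ for $t=(2k+1)w$ and $t=(2k+2)w$. Set $\eta_t=0$ for all other $t$.
> 3. Run Algorithm 1 for $T=2wK$ iterations, and write $W_k=\Theta_{2wk}$.
> 4. **Return** $\widehat W$, drawn uniformly from $W_{K/2},\dots,W_{K-1}$.

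With exact gradients one takes $\mu=0$ and $w=1$, so the learning rates are $\alpha_0,\alpha_0,\alpha_1,\alpha_1,\dots$. With momentum, the iterations between moves let the buffer forget earlier points and average the noise.

Repeating a stepsize cancels the curvature term in (1). Both endpoints of a pair differ from the intermediate point by $\alpha_k$ times a matrix $O$ with orthonormal columns, and $\operatorname{Tr}(OHO^T)=\operatorname{Tr}H$ for every such $O$. The loss may be very large at the intermediate point, but the second move undoes the overshoot.

Repetition alone can leave the iterates in a two-cycle with a large gradient. The log-uniform distribution prevents this by giving equal weight to all scales between $\eta e^{-\Lambda}$ and $\eta$.

The cancellation needs $O^TO=I_n$ even when the momentum is rank deficient. Adding arbitrarily small Gaussian noise to the gradients makes the momentum full rank almost surely, and the choice of completion then plays no role.

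## 3 Convergence Analysis

**Assumption 3.1.** The loss is differentiable, $\Delta:=\mathcal L(\Theta_0)-\inf\mathcal L<\infty$, and for all $\Theta,\Theta'$,
$$\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2 .$$

**Assumption 3.2.** Each stochastic gradient uses a fresh independent sample. At every $\Theta$ it satisfies $\mathbb E[G]=\nabla\mathcal L(\Theta)$ and $\mathbb E\|G-\nabla\mathcal L(\Theta)\|_F^2\le\sigma^2$.

**Definition 3.3.** A number $L_0\in(0,L]$ is a *residual smoothness constant* if some symmetric $n\times n$ matrix $H\succeq0$ satisfies, for all $\Theta,\Theta'$,
$$\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')-(\Theta-\Theta')H\|_*\le L_0\|\Theta-\Theta'\|_2. \tag{3}$$

This imposes no further restriction on the loss, since $H=0$ and $L_0=L$ always qualify. For (2), take $H=\lambda XX^T$. Then $L_0$ is the smoothness constant of $\mathcal L_{\rm task}$, whatever $\lambda$ and $X$ are.

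Throughout, $C$ denotes an absolute constant, and we require
$$\Lambda\ge\ln\frac{4nKL}{L_0},\qquad K\ge400\Lambda^4,\qquad \mu^w\le e^{-2\Lambda}. \tag{4}$$

The main theorem is proved in Appendix C.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, let $L_0$ be any residual smoothness constant, and assume (4). Then Algorithm 2 satisfies*
$$\mathbb E\|\nabla\mathcal L(\widehat W)\|_*\le C\left(\frac{\Lambda\Delta}{\eta K}+\Lambda^3L_0\eta+\Lambda^4\sigma\sqrt{n(1-\mu)}\right). \tag{5}$$

**Corollary 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $L_0$ be a residual smoothness constant.*

*(a) For every $\varepsilon>0$, suitable parameters give $\mathbb E\|\nabla\mathcal L(\widehat W)\|_*\le\varepsilon$ with*
$$T=\widetilde{\mathcal O}\left(\Big(1+\frac{L_0\Delta}{\varepsilon^2}\Big)\Big(1+\frac{n\sigma^2}{\varepsilon^2}\Big)\right).$$
*The notation hides a fixed power of $\Lambda=\mathcal O\big(\ln(4nL/L_0)+\ln(1+L_0\Delta/\varepsilon^2)\big)$. With exact gradients, $T=\mathcal O\big(\Lambda^4(1+L_0\Delta/\varepsilon^2)\big)$.*

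*(b) The untuned choice $w=K$, $\Lambda=\ln^2T$, $\eta=T^{-1/4}$, $\mu=e^{-2\Lambda/K}$ gives, for all sufficiently large $T=2K^2$,*
$$\mathbb E\|\nabla\mathcal L(\widehat W)\|_*\le C\,\frac{\Delta+L_0+\sigma\sqrt n}{T^{1/4}}\,\ln^9T .$$

Part (b) has the form of the stochastic AdaGO bound, with $L_0$ in place of $L$.

The dependence of part (a) on $L_0$, $\Delta$, $\sigma$ and $\varepsilon$ is optimal up to logarithms, for small $\varepsilon$ and large $m$. Indeed, the class contains every $L_0$-smooth function of the first column of $\Theta$. For these functions, any first-order method needs $\Omega(L_0\Delta/\varepsilon^2)$ exact gradients [23] and $\Omega(L_0\Delta\sigma^2/\varepsilon^4)$ stochastic gradients [24]. Lower bounds that also contain the factor $n$ are given in [9, 10].

The proof supplies a substitute for (1). We construct a norm $\Psi$, which depends on $H$ and is used only in the analysis. For a suitable weight $c>0$, the function $V=\mathcal L+c\,\Psi(\nabla\mathcal L)$ satisfies, with exact gradients and $\mu=0$,
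$$\mathbb E\,V(W_{k+1})\le\mathbb E\,V(W_k)-\frac{3\eta}{8\Lambda}\,\mathbb E\|\nabla\mathcal L(W_k)\|_*+C\Lambda^2L_0\eta^2 .$$
The usual convex consequence of (1) therefore carries over as well. The proof is in Appendix D.

**Theorem 3.6.** *Let $\mathcal L$ be convex with minimizer $\Theta_*$, let Assumption 3.1 hold, and let $L_0$ be a residual smoothness constant. Suppose $\|\Theta-\Theta_*\|_2\le D$ whenever $\mathcal L(\Theta)\le\mathcal L(\Theta_0)$. Run Algorithm 2 with exact gradients, $\mu=0$, $w=1$ and $\eta=6\Lambda^2D/K$, and assume (4). Then*
$$\mathbb E\,\mathcal L(W_K)-\mathcal L(\Theta_*)\le C\Lambda^5\,\frac{L_0D^2}{K}.$$

The proofs apply unchanged when $\Theta$ and $H$ are block diagonal and each tall or square block is orthogonalized separately. They thus cover several layers that share one schedule. With $1\times1$ blocks, they show that sign descent can ignore any constant nonnegative diagonal part of the Hessian.

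## 4 Lower Bounds

In this section gradients are exact, $\mu\in[0,1)$ is arbitrary, and $\operatorname{Orth}(0)=I$. The bounds hold for every sequence $\eta_t\ge0$, even one chosen with full knowledge of the loss. In particular, they apply to all adaptive rules. The proofs are in Appendix E.

Definition 3.3 measures the additive distance to a one-sided quadratic. One might hope that a small relative distance is enough, as it would be if Muon whitened the inputs of a layer. This is false.

**Theorem 4.1.** *Let $\theta\in(0,\frac12]$ and $\kappa\ge1$. There are inputs $x_\pm\in\mathbb R^2$ whose second-moment matrix has condition number $\kappa$, and losses $\ell_\pm$ that are $(1-\theta)$-strongly convex and $(1+\theta)$-smooth, with the following property. The risk*
$$\mathcal L(\Theta)=\tfrac12\big(\ell_+(\Theta x_+)+\ell_-(\Theta x_-)\big),\qquad\Theta\in\mathbb R^{2\times2},$$
*has minimum zero, and from a suitable $\Theta_0$ every run of Algorithm 1 satisfies*
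$$\mathcal L(\Theta_T)\ge\tfrac18\mathcal L(\Theta_0)>0\qquad\text{for all }T\le\frac{(1-\mu)\,\theta\sqrt\kappa}{12}.$$

By comparison, gradient descent on the whitened version of this problem contracts the error by a factor $\theta$ in every step.

The next result shows that three further features of Theorem 3.4 are needed. The subtracted curvature cannot be an arbitrary Kronecker product, the updates must leave the span of the gradients, and some iterates must be excluded from the output.

**Proposition 4.2.** *Let $T\ge1$. For each statement below there are $\Theta_0$ and a quadratic*
$$\mathcal L(\Theta)=\tfrac12\operatorname{Tr}\big((\Theta-\Theta_*)^TB(\Theta-\Theta_*)H\big),\qquad B,H\succeq0,$$
*on square matrices, with $\Delta>0$, for which the statement holds.*

*(a) Every run of Algorithm 1 has $\min_{t\le T}\|\nabla\mathcal L(\Theta_t)\|_*\ge\sqrt{L\Delta/2}\,/(T+1)$.*

*(b) $B=I$, and every method whose steps lie in the span of its past gradients has $\min_{t\le T}\|\nabla\mathcal L(\Theta_t)\|_*\ge\sqrt{L\Delta}/(T+1)^{3/2}$.*

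*(c) $B=I$, and every run of Algorithm 1 has $\frac1T\sum_{t=0}^T\|\nabla\mathcal L(\Theta_t)\|_*\ge\sqrt{L\Delta/(8T)}$.*

In (b) and (c), $L_0$ can be taken arbitrarily small. Part (c) explains why analyses that average over all iterates cannot detect the improvement.

## 5 Conclusions and Future Work

Learning rates can change which curvature constant governs Muon. With paired log-uniform stepsizes, a constant Hessian component acting on the shorter side of the weight matrix costs only logarithmic factors, even inside a stochastic nonconvex problem. No schedule does the same for general Kronecker products or for relative perturbations of squared error.

The results are theoretical, and we report no experiments. The logarithmic powers have not been optimized. The analysis assumes exact orthogonalization, and it handles momentum by waiting between moves. The variance bound applies to the whole gradient, so noise from subsampling a large quadratic term still counts toward $\sigma$. Natural next steps are to treat a fixed number of Newton–Schulz iterations, to remove the waiting, and to determine the complexity for Kronecker products with one well-conditioned factor.

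## References

[1] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[2] M. Zhang, Y. Liu, H. Schaeffer. AdaGrad meets Muon: Adaptive stepsizes for orthogonal updates. arXiv:2509.02981.

[3] J. Li, M. Hong. A note on the convergence of Muon. arXiv:2502.02900.

[4] W. Shen et al. On the convergence analysis of Muon. arXiv:2505.23737.

[5] D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.

[6] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[7] G. Yuan. OptMuon: Closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.

[8] Y. Demidovich et al. Distance-aware Muon: Adaptive step scaling for normalized optimization. arXiv:2605.18999.

[9] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

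[10] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560.

[11] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906.

[12] J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.

[13] D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299.

[14] W. Su. Isotropic curvature model for understanding deep learning optimization: Is gradient orthogonalization optimal? arXiv:2511.00674.

[15] A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948.

[16] J. Altschuler, P. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[17] J. Kelner et al. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. COLT, 2022.

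[18] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.* 82, 2022.

[19] E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30, 1980.

[20] M. Birman, M. Solomyak. Remarks on the spectral shift function. *J. Soviet Math.* 3, 1975.

[21] P. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 2023.

[22] H.-C. Cheng, P.-C. Liu. Error exponents for quantum packing problems via an operator layer cake theorem. arXiv:2507.06232.

[23] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[24] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[25] M. Caspers, D. Potapov, F. Sukochev, D. Zanin. Weak type estimates for the absolute value mapping. *J. Operator Theory* 73, 2015.

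[26] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

## Appendix A. Motivating Example: One Pair in the Scalar Case

Let $\mathcal L(x)=hx^2/2$, and let $s$ be the magnitude of the current gradient. Take two sign steps of length $\alpha$. If $s<\alpha h$, the first step overshoots and the second returns to the starting point. If $s>\alpha h$, both steps go in the same direction. In either case the loss decreases by
$$2\alpha(s-\alpha h)_+ ,$$
and the new gradient has magnitude $\big||s-\alpha h|-\alpha h\big|$. A pair that is too long therefore does no harm, while a pair with $\alpha$ near $s/(2h)$ removes most of the gradient.

In the general case, $s$ and $h$ become matrices $S$ and $H$ that do not commute. The nonquadratic part also changes the gradient by up to $L_0\alpha$ in every move, so the trajectory does not stay close to that of a quadratic. We handle both issues one pair at a time. When $\operatorname{Tr}(S-\eta H)_+$ is large, the loss decreases (Lemma B.5). When it is small compared with $\operatorname{Tr}S$, a norm of the gradient decreases (Lemma B.4).

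## Appendix B. Useful Lemmas

Taking $\Theta-\Theta'$ with orthonormal columns in (3) gives $\operatorname{Tr}H\le L+L_0$. In Appendices B–D we replace $H$ by $H+(L_0/n)I$. Then (3) holds with $2L_0$ in place of $L_0$, and we have $H\succeq(L_0/n)I$ and $\operatorname{Tr}H\le3L$. Put $a=\eta e^{-\Lambda}$. By (4),
$$\ln(4n)\le\Lambda,\qquad\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}\le e^\Lambda,\qquad a\operatorname{Tr}H\le L_0\eta. \tag{6}$$
A stepsize $\alpha$ has density $1/(\Lambda\alpha)$ on $[a,\eta]$. Its mean $\bar\alpha$ satisfies
$$\frac{3\eta}{4\Lambda}\le\bar\alpha\le\frac\eta\Lambda .$$
For symmetric $A$, write $A_+=(A+|A|)/2$.

**Lemma B.1.** *For $P,Q\in\mathbb R^{m\times n}$, we have $\big\||P|-|Q|\big\|_*\le C\ln(4n)\,\|P-Q\|_*$.*

*Proof.* The main theorem of [25] gives an absolute constant $c$ such that, for self-adjoint $A$ and $B$, the $j$th largest singular value of $|A|-|B|$ is at most $c\|A-B\|_*/j$. Apply it to
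$$A=\begin{pmatrix}0&P\\P^T&0\end{pmatrix},\qquad B=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}.$$
Then $\|A-B\|_*=2\|P-Q\|_*$, and $|P|-|Q|$ is an $n\times n$ diagonal block of $|A|-|B|$. Sum over $j\le n$. ∎

**Lemma B.2.** *For symmetric $S$ and $y>0$,*
$$\int_{\mathbb R}H^{1/2}\big((S-\alpha H)^2+y^2I\big)^{-1}H^{1/2}\,d\alpha=\frac\pi yI .$$

*Proof.* If $\operatorname{Im}z\ge0$, then $S-zH-iyI$ has negative definite imaginary part and is invertible. Hence
$$\phi(z)=H^{1/2}(S-zH-iyI)^{-1}H^{1/2}$$
has no poles in the closed upper half-plane. Also $\phi(z)=-I/z+\mathcal O(|z|^{-2})$ at infinity. Deforming $[-R,R]$ to the upper semicircle gives $\int_{-R}^R\phi(\alpha)\,d\alpha\to i\pi I$. For real $\alpha$, the imaginary part of $\phi(\alpha)$ is $y$ times the stated integrand. ∎

For any matrix $G$ with $n$ columns, let $\Gamma(G)$ be the unique solution of
$$H\Gamma+\Gamma H=2H^{1/2}G^TGH^{1/2},$$
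and define $\Psi(G)=\operatorname{Tr}\big(\Gamma(G)^{1/2}\big)$.

**Lemma B.3.** *The matrix $\Gamma(G)$ is positive semidefinite, and it is positive definite if $G^TG$ is. The function $\Psi$ is a norm that depends only on $G^TG$, and*
$$\Psi(G)\le2\sqrt\Lambda\,\|G\|_* .$$

*Proof.* Fix any $h>0$, and set
$$U=(H-hI)(H+hI)^{-1},\qquad Q_j=(I-U^2)^{1/2}U^j\quad(j\ge0).$$
Work in an eigenbasis of $H$, with eigenvalues $h_p$ for $H$ and $z_p$ for $U$. Then
$$\sum_{j\ge0}(Q_j)_{pp}(Q_j)_{qq}=\frac{\sqrt{(1-z_p^2)(1-z_q^2)}}{1-z_pz_q}=\frac{2\sqrt{h_ph_q}}{h_p+h_q}.$$
It follows that $\Gamma(G)=\sum_jQ_jG^TGQ_j$. Since $Q_0$ is invertible, the claims about $\Gamma$ follow. Moreover, $\Psi(G)$ is the nuclear norm of the block column $(GQ_j)_{j\ge0}$. Thus $\Psi$ is a norm, and for every choice of $h$,
$$\Psi(G)\le\sum_{j\ge0}\|GQ_j\|_*. \tag{7}$$

By (6), the eigenvalues of $H$ split into $J\le1+\Lambda/\ln4\le2\Lambda/\ln4$ groups, each contained in an interval of the form $[h/2,2h]$. Let $P_1,\dots,P_J$ be the corresponding spectral projections. With the value of $h$ belonging to group $i$, we have $\|P_iQ_j\|_2\le3^{-j}$. For unit vectors $x$ and $v$, (7) then gives $\Psi(xv^TP_i)\le\frac32\|P_iv\|$. Summing over $i$,
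$$\Psi(xv^T)\le\tfrac32\sqrt J\le2\sqrt\Lambda .$$
Apply the triangle inequality to the singular value decomposition of $G$. ∎

Given $S\succeq0$, define
$$A_\alpha=S-\alpha H,\qquad N_\alpha=(A_\alpha)_+,\qquad F_\alpha=|A_\alpha|-\alpha H .$$
Note that $\operatorname{Tr}N_\alpha$ is nonincreasing in $\alpha$. Put $\gamma=1/(64\Lambda^{5/2})$.

**Lemma B.4.** *For every fixed $S\succeq0$,*
$$\mathbb E_\alpha\Psi(F_\alpha)\le\Psi(S)-\gamma\big(\operatorname{Tr}S-4\operatorname{Tr}N_\eta-4L_0\eta\big).$$

*Proof.* Both sides are continuous in $S$, so assume $S\succ0$. Expanding $S=A_\alpha+\alpha H$ and $F_\alpha=|A_\alpha|-\alpha H$ gives
$$S^2-F_\alpha^2=2\alpha(N_\alpha H+HN_\alpha).$$
By the definition of $\Gamma$,
$$\Gamma(F_\alpha)=\Gamma(S)-4\alpha H^{1/2}N_\alpha H^{1/2}.$$
Let $Z=\Gamma(S)^{1/2}\succ0$. For $P\succeq0$, expanding $\|Z^{1/2}-Z^{-1/2}P^{1/2}\|_F^2\ge0$ gives $2\operatorname{Tr}P^{1/2}\le\operatorname{Tr}Z+\operatorname{Tr}(Z^{-1}P)$. Take $P=\Gamma(F_\alpha)$ and average over $\alpha$:
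$$\Psi(S)-\mathbb E_\alpha\Psi(F_\alpha)\ge\frac2\Lambda I_1,\qquad I_1:=\int_a^\eta\operatorname{Tr}\big(Z^{-1}H^{1/2}N_\alpha H^{1/2}\big)\,d\alpha. \tag{8}$$

It remains to bound $I_1$ from below. Let $s=\operatorname{Tr}S$ and $\tau=s/(2n)$. For each $\alpha$, let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $A_\alpha$, and let $p_i=H^{1/2}v_i$. The integrand of $I_1$ equals $\sum_{\lambda_i>0}\lambda_i\,p_i^TZ^{-1}p_i$. Define
$$I_0=\int_a^\eta\sum_{\lambda_i>\tau}\|p_i\|^2\,d\alpha,\qquad I_2=\int_a^\eta\sum_{\lambda_i>\tau}\frac{p_i^TZp_i}{\lambda_i}\,d\alpha .$$
Since $\|p\|^4\le(p^TZ^{-1}p)(p^TZp)$, the Cauchy–Schwarz inequality gives $I_0^2\le I_1I_2$.

*Lower bound on $I_0$.* The function
$$\varphi(\alpha)=\operatorname{Tr}(A_\alpha-\tau I)_+=\max_{0\preceq P\preceq I}\operatorname{Tr}\big(P(A_\alpha-\tau I)\big)$$
is convex. The maximum is attained at $P=\sum_{\lambda_i>\tau}v_iv_i^T$, so $-\sum_{\lambda_i>\tau}\|p_i\|^2$ is a subgradient. With $u:=\operatorname{Tr}N_\eta+L_0\eta$, (6) gives
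$$I_0=\varphi(a)-\varphi(\eta)\ge s-a\operatorname{Tr}H-n\tau-\operatorname{Tr}N_\eta\ge\frac s2-u .$$

*Upper bound on $I_2$.* For $\alpha\ge0$, all eigenvalues of $A_\alpha$ are at most $s$. For $\lambda\in[\tau,s]$,
$$\int_\tau^{2s}\frac{dy}{\lambda^2+y^2}\ge\int_\lambda^{2\lambda}\frac{dy}{\lambda^2+y^2}\ge\frac1{5\lambda}.$$
All terms are nonnegative, so we may extend the sum to all $i$ and the integral to all real $\alpha$. Lemmas B.2 and B.3 then give
$$\begin{aligned}
I_2&\le5\int_\tau^{2s}\!\int_{\mathbb R}\operatorname{Tr}\big(ZH^{1/2}(A_\alpha^2+y^2I)^{-1}H^{1/2}\big)\,d\alpha\,dy\\
&=5\pi\ln(4n)\,\Psi(S)\le32\Lambda^{3/2}s .
\end{aligned}$$

Finally, $(s/2-u)_+^2\ge s^2/4-su$. Hence $I_1\ge(s-4u)/(128\Lambda^{3/2})$, and (8) proves the lemma. ∎

The last lemma compares an actual pair of moves with these matrices. It requires no continuity of $\operatorname{Orth}$.

**Lemma B.5.** *Let $W'=W-\alpha O$ and $W^+=W'-\alpha O'$, where $O=\operatorname{Orth}(M)$, $O'=\operatorname{Orth}(M')$, and*
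$$M=\nabla\mathcal L(W)+\xi,\qquad M'=\nabla\mathcal L(W')+\xi' .$$
*Set $S=|M|$ and $\rho=2L_0\alpha+\|\xi\|_*+\|\xi'\|_*$. Then*
$$\mathcal L(W^+)\le\mathcal L(W)-2\alpha\operatorname{Tr}N_\alpha+4\alpha\rho, \tag{9}$$
$$\Psi(\nabla\mathcal L(W^+))\le\Psi(F_\alpha)+C\Lambda^{3/2}\rho. \tag{10}$$

*Proof.* Apply (3) to each move, using $M=OS$ and $M'=O'|M'|$. This gives
$$M'=OA_\alpha+E,\qquad\nabla\mathcal L(W^+)=O'\big(|M'|-\alpha H\big)+E', \tag{11}$$
with $\|E\|_*\le\rho$ and $\|E'\|_*\le\rho$. Since $|OA_\alpha|=|A_\alpha|$, Lemma B.1 yields
$$\|\nabla\mathcal L(W^+)-O'F_\alpha\|_*\le C\Lambda\rho .$$
Now (10) follows from Lemma B.3 and $\Psi(O'F_\alpha)=\Psi(F_\alpha)$.

Integrating (3) along a segment gives, for every matrix $P$,
$$\Big|\mathcal L(W'+P)-\mathcal L(W')-\langle\nabla\mathcal L(W'),P\rangle-\tfrac12\operatorname{Tr}(PHP^T)\Big|\le L_0\|P\|_2^2 .$$
Use this with $P=-\alpha O'$ and with $P=\alpha O$. The quadratic term equals $\frac12\alpha^2\operatorname{Tr}H$ in both cases, so subtraction gives
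$$\mathcal L(W^+)-\mathcal L(W)\le-\alpha\langle M'-\xi',O+O'\rangle+2L_0\alpha^2 .$$
By (11),
$$\langle M',O+O'\rangle=\langle M',O\rangle+\|M'\|_*\ge\operatorname{Tr}A_\alpha+\operatorname{Tr}|A_\alpha|-2\rho=2\operatorname{Tr}N_\alpha-2\rho .$$
Also $\langle\xi',O+O'\rangle+2L_0\alpha\le2\rho$. These bounds prove (9). ∎

## Appendix C. Proof of Theorem 3.4 and Corollary 3.5

**Momentum error.** Condition on all the stepsizes, and number the moves $j=0,\dots,2K-1$. Let $\nabla_j$ be the true gradient at the start of move $j$. Let $M^{(j)}$ be the momentum used in that move, with $M^{(-1)}=0$. The $w$ samples preceding a move are taken at one point, so
$$M^{(j)}-\nabla_j=\mu^w\big(M^{(j-1)}-\nabla_j\big)+\zeta_j,$$
where $\zeta_j$ is a weighted sum of uncorrelated sampling errors. By Assumption 3.2,
$$\mathbb E\|\zeta_j\|_*\le\Big(n\sigma^2(1-\mu)^2\sum_{i\ge0}\mu^{2i}\Big)^{1/2}\le\sigma\sqrt{n(1-\mu)} .$$
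Assumption 3.1 gives $\|\nabla_j-\nabla_{j-1}\|_*\le L\eta$. Minimizing (1) over the stepsize gives $\|\nabla_0\|_*\le\sqrt{2L\Delta}$. Since $\mu^w\le e^{-2\Lambda}\le\frac12$, induction shows that the conditional expectation of $\|M^{(j)}-\nabla_j\|_*$ is at most
$$\nu:=2\sigma\sqrt{n(1-\mu)}+2e^{-2\Lambda}\big(L\eta+\sqrt{2L\Delta}\big). \tag{12}$$

**Two recursions.** Apply Lemma B.5 to pair $k$, and write $S_k$ and $\rho_k$ for the quantities defined there. The stepsize $\alpha_k$ is independent of $(W_k,S_k)$, because it has not been used when these are formed. Since (12) holds conditionally on the stepsizes,
$$\mathbb E\rho_k\le2L_0\bar\alpha+2\nu,\qquad\mathbb E[\alpha_k\rho_k]\le\bar\alpha(2L_0\eta+2\nu).$$
Define
$$f_k=\mathbb E\,\mathcal L(W_k)-\inf\mathcal L,\qquad g_k=\mathbb E\|\nabla\mathcal L(W_k)\|_*,$$
$$\psi_k=\mathbb E\,\Psi(\nabla\mathcal L(W_k)),\qquad d_k=\mathbb E\operatorname{Tr}(S_k-\eta H)_+,$$
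and let $\delta=\Lambda^3L_0\eta+\Lambda^4\nu$.

Take expectations in (9), using $\operatorname{Tr}N_{\alpha_k}\ge\operatorname{Tr}N_\eta$ and independence:
$$f_{k+1}\le f_k-2\bar\alpha d_k+8\bar\alpha\delta. \tag{13}$$

Next, $\mathbb E\Psi(S_k)\le\psi_k+2\sqrt\Lambda\,\nu$ by Lemma B.3, and $\mathbb E\operatorname{Tr}S_k\ge g_k-\nu$. Combine (10) with Lemma B.4, applied conditionally on $S_k$, and use $\bar\alpha\le\eta/\Lambda$:
$$\psi_{k+1}\le\psi_k-\gamma(g_k-4d_k)+C\big(\Lambda^{1/2}L_0\eta+\Lambda^{3/2}\nu\big).$$
By the definition of $\gamma$, this becomes
$$\psi_{k+1}\le\psi_k-\gamma g_k+\gamma z_k,\qquad z_k:=4d_k+C\delta\ge0. \tag{14}$$

**Summation.** Summing (13) gives
$$\sum_{k<K}z_k\le\frac{2\Delta}{\bar\alpha}+CK\delta .$$
By Lemma B.3, $\gamma g_k\ge\psi_k/(128\Lambda^3)$. Use this in (14) for $k<K/2$. Since $K\ge256\Lambda^4$,
$$\psi_{K/2}\le e^{-\Lambda}\psi_0+\gamma\sum_{k<K/2}z_k .$$
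Now sum (14) over $K/2\le k<K$, and use $\psi_K\ge0$ and $\psi_0\le128\Lambda^3\gamma g_0$:
$$\frac2K\sum_{k=K/2}^{K-1}g_k\le\frac{2e^{-\Lambda}\psi_0}{\gamma K}+\frac2K\sum_{k<K}z_k\le e^{-\Lambda}\sqrt{2L\Delta}+\frac{4\Delta}{\bar\alpha K}+C\delta. \tag{15}$$

It remains to absorb the terms of (12) and (15) that contain $L$. We have $\Lambda^4e^{-\Lambda}\le C$ and $e^{-\Lambda}\le L_0/(KL)\le1$. Their total contribution is therefore at most
$$Ce^{-\Lambda}\big(L\eta+\sqrt{2L\Delta}\big)\le C\Big(L_0\eta+\sqrt{L_0\Delta/K}\Big)\le C\Big(L_0\eta+\frac{\Delta}{\eta K}\Big).$$
Together with $\bar\alpha\ge3\eta/(4\Lambda)$, this proves (5). ∎

**Proof of Corollary 3.5.** Let $C$ be the constant in (5). For (a), set $\Lambda=\ln(4nKL/L_0)$, and let $K$ be the smallest positive even integer with
$$K\ge\Lambda^4\Big(400+\frac{9C^2L_0\Delta}{\varepsilon^2}\Big).$$
Then $\Lambda$ has the stated order. Choose
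$$\eta=\frac{\varepsilon}{3C\Lambda^3L_0},\qquad 1-\mu=\min\Big\{1,\frac{\varepsilon^2}{9C^2\Lambda^8n\sigma^2}\Big\}.$$
Take $w=1$ if $\mu=0$, and $w=\lceil2\Lambda/(1-\mu)\rceil$ otherwise. Condition (4) holds, each of the three terms of (5) is at most $\varepsilon/3$, and $T=2wK$ has the stated size.

For (b), condition (4) holds for large $T$, and $1-\mu\le2\Lambda/K$. Substitute these parameters into (5). ∎

## Appendix D. Proof of Theorem 3.6

The momentum equals the true gradient, so (13) and (14) hold with $\nu=0$ and $\delta=\Lambda^3L_0\eta$. Set $V_k=f_k+\frac{\bar\alpha}{2\gamma}\psi_k$. The terms $d_k$ cancel, leaving
$$V_{k+1}\le V_k-\frac{\bar\alpha}2g_k+C\bar\alpha\delta. \tag{16}$$

Write $e(\Theta)=\mathcal L(\Theta)-\mathcal L(\Theta_*)$. Convexity gives $e(\Theta)\le\|\nabla\mathcal L(\Theta)\|_*\|\Theta-\Theta_*\|_2$. If $e(\Theta)>\Delta$, then $\Theta_*+\frac{\Delta}{e(\Theta)}(\Theta-\Theta_*)$ lies in the initial sublevel set, so $\Delta\|\Theta-\Theta_*\|_2\le De(\Theta)$. In all cases, therefore,
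$$\min\{e(\Theta),\Delta\}\le D\|\nabla\mathcal L(\Theta)\|_* .$$
By (9), a pair increases the loss by at most $8L_0\eta^2$. Hence $e(W_k)\le\Delta+8KL_0\eta^2$ on every run, and
$$f_k\le Dg_k+8KL_0\eta^2 .$$
By Lemma B.3 and the choice of $\eta$, we also have $\frac{\bar\alpha}{2\gamma}\psi_k\le64\Lambda^2\eta\,g_k\le Dg_k$. Thus $V_k\le2Dg_k+8KL_0\eta^2$, and (16) gives
$$V_{k+1}\le\Big(1-\frac{\bar\alpha}{4D}\Big)V_k+\frac{\bar\alpha}{4D}\big(8KL_0\eta^2+CD\delta\big).$$
Here $\Lambda/K\le\bar\alpha/(4D)\le1$, and $V_0\le2Dg_0\le2LD^2$. Iterating,
$$f_K\le V_K\le2e^{-\Lambda}LD^2+8KL_0\eta^2+CD\Lambda^3L_0\eta\le C\Lambda^5\frac{L_0D^2}K .\qquad∎$$

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Let $\omega=\kappa^{-1/2}$ and $\vartheta=\theta/3$. Define
$$x_\pm=(1,\pm\omega)^T,\qquad\ell_\pm(z)=\tfrac12\|z\|^2\mp\vartheta z_2\|z\| .$$
The second-moment matrix of the inputs is $\operatorname{diag}(1,\omega^2)$. The function $z_2\|z\|$ is continuously differentiable, and away from zero its Hessian has norm at most $3$. Hence $\ell_\pm$ have the stated convexity and smoothness. Both attain their minimum value zero at the origin.

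Let $\Theta=\operatorname{diag}(p,q)$, $v=\omega q$ and $r=\sqrt{p^2+v^2}$. Then $\mathcal L(\Theta)=\frac12r^2-\vartheta vr$. The off-diagonal entries of the two sample gradients cancel, so $\nabla\mathcal L(\Theta)$ is diagonal, and for $r>0$,
$$\nabla\mathcal L(\Theta)_{22}=\omega\big(v-\vartheta r-\vartheta v^2/r\big)\le\omega(\omega q-\vartheta|p|). \tag{17}$$
The bound also holds at the origin.

Start from $\Theta_0=\operatorname{diag}(0,1)$. By induction all momenta are diagonal, and every direction is a diagonal sign matrix. Write $\Theta_t=\operatorname{diag}(p_t,q_t)$, and set
$$\Phi_t=q_t+|p_t|,\qquad\Phi_t^*=\max_{j\le t}\Phi_j\ge1 .$$

If $(M_{t+1})_{22}<0$, then $q$ increases by $\eta_{t+1}$ and $|p|$ decreases by at most $\eta_{t+1}$. So $\Phi_{t+1}\ge\Phi_t$.

Otherwise, averaging (17) with the momentum weights gives $(1-\mu)\vartheta|p_t|\le\omega\Phi_t^*$. Since $q_{t+1}\ge q_t-\eta_{t+1}$ and $|p_{t+1}|\ge\eta_{t+1}-|p_t|$,
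$$\Phi_{t+1}\ge\Phi_t-2|p_t|\ge\Phi_t-\frac{2\omega}{(1-\mu)\vartheta}\Phi_t^* .$$

Sum these bounds from a time at which $\Phi_T^*$ is attained. For $T\le(1-\mu)\vartheta/(4\omega)$ we obtain $\Phi_T\ge\Phi_T^*/2\ge\frac12$. By Cauchy–Schwarz,
$$p_T^2+\omega^2q_T^2\ge\frac{\Phi_T^2}{1+\omega^{-2}}\ge\frac{\omega^2}8 .$$
Therefore $\mathcal L(\Theta_T)\ge(\frac12-\vartheta)\omega^2/8=\mathcal L(\Theta_0)/8$. ∎

**Proof of Proposition 4.2.** (a) We use a version of Nesterov's chain [26]. Let $d=T+1$, and let $x^T$ be the first row of $\Theta\in\mathbb R^{d\times d}$. With $x_{d+1}:=0$, set
$$\mathcal L(\Theta)=\frac12\sum_{i=1}^d(x_i-x_{i+1}-1)^2,\qquad\Theta_0=0 .$$
This has the required form, with $B=e_1e_1^T$ and $\Theta_*$ supported on the first row. The matrix $H$ is tridiagonal, with $\|H\|_2\le4$ and $\operatorname{Tr}H\le2d$. Thus we may take $L=4$, and $\Delta=d/2$.

Suppose $x$ is supported on its first $t\le d-1$ coordinates. Then the gradient is supported on the first $t+1$ entries of the first row, and these entries sum to $-1$. Its nuclear norm is therefore at least $d^{-1/2}=\sqrt{L\Delta/2}/d$.

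A momentum formed from such gradients equals $e_1v^T$, where $v$ has the same support and a negative coordinate sum. In particular $v\ne0$, so the first row of its orthogonal factor is $v^T/\|v\|$. By induction, the support condition holds after $t$ steps for every $t\le T$.

(b) Keep $H$, $\Theta_*$ and $\Theta_0$, and take $B=I$. Now we may take $L=2d$. A span method stays in the first row and obeys the same support condition. Its gradients have norm at least $d^{-1/2}=\sqrt{L\Delta}/d^{3/2}$.

(c) Take $H=\operatorname{diag}\big(L/2,\,L/(4T)\big)$, $\Theta_*=0$ and $\Theta_0=\operatorname{diag}(0,1)$. The loss is $L$-smooth, and $\Delta=L/(8T)$. It suffices to show that the gradient norms sum to at least $L/8$.

Step $t$ changes the first column of the gradient by a vector of length $L\eta_t/2$. Hence
$$\|\nabla\mathcal L(\Theta_{t-1})\|_*+\|\nabla\mathcal L(\Theta_t)\|_*\ge L\eta_t/2,$$
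which settles the case $\sum_{t=1}^T\eta_t\ge\frac12$. In the other case, the second column of every iterate has length at least $\frac12$. Every gradient then has norm at least $L/(8T)$. ∎
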